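# Sampled Team Bellman Equations: Tight limits on factored learning in cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a team needs if it learns by stochastic approximation and every stable outcome must be nearly team optimal. Let $n$ be the number of pairs of a state and a joint action. Every gradient-type method with $d$ parameters and condition number $\kappa$ needs $d\ln\kappa=\Omega(n)$, whatever its architecture, loss or exploration policy. For such methods, factoring saves at most a logarithmic factor over the joint $Q$-table. Non-gradient methods can do quadratically better: we construct a well-conditioned one that uses $n^{1/2+o(1)}$ parameters besides its policy and state values, and this exponent is optimal. Finally, we let each update use $B$ independent outcomes of the same joint action. In matrix games with $N$ joint actions, factored learning to accuracy $\epsilon$ then becomes possible at the sharp threshold $B=(1+o(1))\ln N/\ln\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}$.

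## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning (MARL), $K$ agents share one reward. If each has $A$ actions, the joint $Q$-table has $A^K$ entries per state. Value factorization seeks a much smaller representation that can be trained on sampled transitions and still yields an optimal team policy. Many methods have been proposed, often in response to a matrix game that defeats an earlier one.

Cassano and Sayed (2021) showed that representation is not the obstacle: every task has per-agent functions $q^{k,\star}$ whose greedy actions are jointly optimal. The natural Bellman equation for these functions also has suboptimal Nash solutions. To remove them, they added an optimistic operator that maximizes the *expected* return over the teammates' actions. Their algorithm, *Logical Team Q-learning* (LTQL), replaces that expectation by one sample. This moves the optimism inside the expectation, where a lucky outcome looks like a better joint action.

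Their work thus raises a basic question. Is there *any* small system of equations that can be sampled and whose stable solutions are team optimal in every task? We answer it in three settings.

i) **Gradient-type methods need the whole table**, up to the logarithm of their condition number (Theorem 1). Below that size, some game has a stable outcome that earns only a small fraction of the optimum.

ii) **General methods need the square root of the table** (Theorem 2). In matrix games, two agents can succeed with $A^{1+o(1)}$ parameters, though not by descending a well-conditioned loss. Three agents need order $A^{3/2}$.

iii) **Repeated samples make factoring possible at a sharp threshold** (Theorem 3). Between the single sample of LTQL and the exact expectation of its operator, the transition occurs at about $K\ln A/(2\sqrt\epsilon)$ samples per update for small $\epsilon$.

### 1.1 Relation to Prior Work

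Distributed Q-learning (Lauer and Riedmiller, 2000) is optimal in deterministic tasks, and Hysteretic Q-learning (Matignon et al., 2007) softens its optimism to tolerate noise. VDN (Sunehag et al., 2018), QMIX (Rashid et al., 2018) and their successors fit a factored model of the joint values. Ye et al. (2022) proved that value decomposition with a complete function class, trained on the usual loss, can converge to suboptimal policies. Tao et al. (2026) analyzed the stable points of WQMIX, QPLEX and ResQ, and argued that it is nearly infeasible to make the optimum the only one. These results concern specified losses. Ours allow any update and give the number of parameters at which the obstruction disappears.

Yongacoglu et al. (2019) and Jiang and Lu (2023) obtain team optimality by repeatedly trying out joint policies in separate phases. A learner that keeps searching in this way can use little memory, and our lower bounds do not apply to it. They apply to learners that come to rest at a smooth stable solution of an equation, as Q-learning does.

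The closest lower bounds concern *convex* surrogate losses (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). They rest on counting the linear conditions that make a point stationary. Proposition 2 below is the same count with the Jacobian included, and it gives only $\sqrt n$. The linear bound of Theorem 1 needs a different argument. Levin et al. (2022) characterize the parametrizations that preserve second-order stationarity. Losses that use several observations were studied by Casalaina-Martin et al. (2017).

Our constructions borrow three ideas. Switching until the dynamics become stable is Ashby's (1952) ultrastability. The graph in Lemma 3 uses the spheres of Behrend (1946) in the manner of Ruzsa and Szemerédi (1978). Chebyshev polynomials were used to merge many inequalities by Klivans and Servedio (2008).

## 2 PROBLEM FORMULATION

There are $S$ states and $K$ agents with action sets $\mathcal A^k$, each of size at least two. We write $\bar a$ for a joint action, $N=\prod_k|\mathcal A^k|$ and $n=SN$. A *task* gives, for each pair $(s,\bar a)$, the law of a reward in $[0,1]$ and of a next state, which may be terminal. The discount factor is $\gamma<1$ and the optimal value function is $V^\dagger$. The *regret* of a deterministic team policy $\pi$ is $\max_s(V^\dagger(s)-V^\pi(s))$. Vector norms are Euclidean and matrix norms are operator norms unless marked otherwise.

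In a *Bernoulli task*, every episode lasts one step, and pair $i$ pays 1 with probability $r_i$ and 0 otherwise. We identify the task with $r\in[0,1]^n$. It is a collection of $S$ matrix games. Our lower bounds use only these tasks.

**Definition 1.** A *rule* consists of a set $\Theta\subseteq\mathbb R^d$, an update $F$, and, for each $\theta\in\Theta$, a sampling distribution $b_\theta$ and a deterministic team policy $\pi_\theta$. At time $t$ it draws a pair from $b_{\theta_t}$, observes a fresh outcome, and sets
$$\theta_{t+1}=\theta_t+\mu_tF(\theta_t,z_t).$$
Here $z_t$ contains the pair, the outcome and any private randomness. An iterate that leaves $\Theta$ may be projected or reset in any way. The step sizes are deterministic, with $0<\mu_t\le1$, $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$.

Let $f(\theta)=\mathbb E F(\theta,z)$, and let $J(\theta)$ be its Jacobian. The equation $f=0$ is the rule's Bellman equation. In a Bernoulli task, conditioning on the pair and the reward gives
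$$f(\theta;r)=f_0(\theta)+\sum_{i=1}^n r_if_i(\theta).\tag{1}$$
Averaging updates over a mini-batch does not change $f$, and $b_\theta$ may be on-policy or off-policy. The following definitions are relative to the class of tasks under discussion.

**Definition 2.** A point is *smooth* if it has a neighborhood contained in $\Theta$ on which $F$ is bounded and, for every task, $f$ is $C^1$. A smooth point is an *attractor* of a task if the policy is constant near it, $f=0$ there, and $J$ is *Hurwitz* there, meaning that its eigenvalues have negative real parts.

Attractors are actual outcomes of learning, by the following standard fact (see Borkar, 2008).

**Proposition 1.** Let $\theta^*$ be an attractor. The probability that $\theta_t\to\theta^*$, given $\theta_{t_0}$, tends to one as $t_0\to\infty$ and $\theta_{t_0}\to\theta^*$.

*Proof.* See Appendix A.1. ∎

One real number can hold a table in its digits, so we also keep track of precision.

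**Definition 3.** Let $\kappa\ge2$. A point $\theta$ with $|\theta|\le\kappa$ is *$\kappa$-smooth* if the closed ball of radius $1/\kappa$ around it consists of smooth points and if, on that ball and for every task, $|f|\le\kappa$, $\|J\|\le\kappa$ and $J$ is $\kappa$-Lipschitz.

A $\kappa$-smooth attractor is *$\kappa$-conditioned* if the policy is constant on the ball and
$$\|(\lambda I-J(\theta))^{-1}\|\le\kappa\quad\text{whenever }\operatorname{Re}\lambda\ge0.\tag{2}$$
A rule is *$(\epsilon,\kappa)$-reliable* if, in every task, it has a $\kappa$-conditioned attractor and all its attractors have regret less than $\epsilon$.

Only $\ln\kappa$ enters our bounds, and $d\ln\kappa$ can be read as the number of bits in a solution.

A rule is of *gradient type* if $J$ is symmetric at its attractors in Bernoulli tasks. Condition (2) then says $J\preceq-I/\kappa$. Bernoulli tasks involve no bootstrapping, so this class contains VDN, QMIX, Hysteretic Q-learning and LTQL under fixed or $\varepsilon$-greedy exploration.

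## 3 SUBOPTIMAL FIXED POINTS

Fix $0<\rho<1/4$. A Bernoulli task is a *trap* for a policy if one pair pays 1, all other pairs have mean at most $4\rho$, and the policy does not select the paying pair. Its regret is then at least $1-4\rho$.

A rule with few bits must use nearly the same solution for many tasks. For a gradient-type rule, the tasks in which that solution is stable are described by a linear matrix inequality. The next lemma shows that a small such inequality cannot hold on much of a cube without also holding far outside it.

**Lemma 1.** Let $\Omega\subseteq\{0,1\}^n$ have at least $e^{-m}2^n$ elements. Let $M$ be an affine map from $\mathbb R^n$ to symmetric matrices. Assume that $M\succ0$ on $\Omega$ and that $\ln\det M$ varies by at most $\Lambda$ over the convex hull of $\Omega$. Let $\mathcal I$ contain at least $n/2$ indices, and let $L\ge1$ satisfy $64L^2(m+\Lambda)\le n$.

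Then there are $j\in\mathcal I$, $c\in[0,1]^n$ and $v\in\mathbb R^n$ such that
$$v_j=1,\qquad |v_i|\le\frac1{2L}\ \ (i\ne j),\qquad M(c+\lambda v)\succeq0\ \ (|\lambda|\le L).$$

*Proof.* See Appendix A.2. ∎

**Theorem 1.** Consider a rule with $d\ln\kappa\le\rho^2n/1280$. Let $\mathcal R\subseteq[\rho,3\rho]^n$ occupy at least half the volume of that box.

(a) Suppose each task in $\mathcal R$ has a $\kappa$-conditioned attractor with $J+J^\top\preceq-2I/\kappa$. Then some task has an attractor and is a trap for its policy.

(b) Suppose only that each task in $\mathcal R$ has a $\kappa$-smooth point with $f=0$ and $J+J^\top\preceq0$. Then some task has a point with $|f|\le1/\kappa$ and $J+J^\top\preceq I/\kappa$, and is a trap for its policy.

In particular, for $0<\epsilon<1$, every $(\epsilon,\kappa)$-reliable rule of gradient type satisfies
$$d\ln\kappa>\frac{(1-\epsilon)^2}{20480}\,S\prod_{k=1}^K|\mathcal A^k|.\tag{3}$$

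*Proof.* Write $r(y)=u+\rho y$. If $u\in[\rho,2\rho]^n$ and $\beta\in\{0,1\}^n$ are independent and uniform, then $r(\beta)$ is uniform on $[\rho,3\rho]^n$. We can therefore fix $u$ so that $r(\beta)\in\mathcal R$ for at least half of all $\beta$. For each such $\beta$, let $\theta^\beta$ be the point given by the hypothesis.

Put $\delta=1/(64\kappa^4)$. The ball of radius $\kappa$ is covered by at most
$$(1+4\kappa/\delta)^d\le\kappa^{14d}\tag{4}$$
sets of diameter $\delta$. Hence there is a set $\Omega$ of density at least $e^{-m}$, with $m=15d\ln\kappa$, whose points $\theta^\beta$ lie within $\delta$ of each other. Let $\theta_0$ be one of these points. By (1), the maps
$$g(y)=f(\theta_0;r(y)),\qquad P(y)=-\tfrac12(J+J^\top)(\theta_0;r(y))$$
are affine. On $\Omega$ we have $|g|\le\kappa\delta$ and $P\preceq\kappa I$. There we also have $P\succeq(1/\kappa-\kappa\delta)I$ in case (a), and $P\succeq-\kappa\delta I$ in case (b).

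With the minus sign in case (a) and the plus sign in case (b), define
$$M(y)=\Big(\kappa P(y)\mp\tfrac12I\Big)\oplus\begin{pmatrix}1&g(y)^\top/(2\kappa\delta)\\ g(y)/(2\kappa\delta)&I\end{pmatrix}.$$
The second block is positive semidefinite exactly when $|g|\le2\kappa\delta$, and its determinant is $1-|g|^2/(2\kappa\delta)^2$. On the convex hull of $\Omega$, this determinant lies in $[3/4,1]$ and the first block has eigenvalues in $[1/4,\kappa^2+1/2]$. We may thus take $\Lambda=5d\ln\kappa$.

Apply Lemma 1 with $L=1/\rho$ and with $\mathcal I$ the set of $n-S$ pairs that $\pi_{\theta_0}$ does not select. Put
$$y=c+\lambda v,\qquad\lambda=(1-u_j)/\rho-c_j\in[0,L].$$
Then $r'=r(y)$ has $r'_j=1$, and its other entries lie in $[\rho/2,7\rho/2]$. It is a trap for $\pi_{\theta_0}$. Since $M(y)\succeq0$, we have $|f(\theta_0;r')|\le1/(32\kappa^3)$. In case (b) we also have $P(y)\succeq-I/(2\kappa)$, which proves (b).

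In case (a), $P(y)\succeq I/(2\kappa)$. On the ball of radius $R=1/(4\kappa^2)$ around $\theta_0$, the symmetric part of $J(\cdot\,;r')$ is therefore at most $-I/(4\kappa)$. On its boundary,
$$\langle\theta-\theta_0,f(\theta;r')\rangle\le\frac R{32\kappa^3}-\frac{R^2}{4\kappa}<0.$$
By Brouwer's theorem, $f(\cdot\,;r')$ has a zero inside the ball. This zero is an attractor with policy $\pi_{\theta_0}$, which proves (a). Taking $\rho=(1-\epsilon)/4$ gives (3). ∎

Part (b) covers losses whose minima are not isolated, as happens with smooth neural networks. It makes no assumption on how the policy is read from the parameters. Moreover, its hypothesis survives increasing $\kappa$. The tolerance $1/\kappa$ can thus be lowered to $\exp(-\rho^2n/(1280d))$, which is doubly exponentially small in $K$ when $d$ is polynomial in $K$.

Without symmetry, a dimension count gives a weaker bound.

**Proposition 2.** Suppose a rule has an attractor $\theta$ in some task $r\in[\rho,3\rho]^n$, and $d(d+1)\le\rho n/2$. Then $\theta$ is also an attractor in a trap for $\pi_\theta$.

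*Proof.* Let $D=d(d+1)$, let $\mathcal I$ be the set of unselected pairs, and put $g_i=(f_i(\theta),\nabla f_i(\theta))\in\mathbb R^D$ for $i\in\mathcal I$. Give their span the norm with unit ball $\sum_i[-1,1]g_i$. The dual norm of a functional $w$ is $\sum_i|w(g_i)|$.

Auerbach's lemma gives at most $D$ functionals $w_l$ of dual norm one with $\|g\|\le\sum_l|w_l(g)|$ for all $g$. Hence $\sum_i\|g_i\|\le D$. Some $g_j$ therefore equals $\sum_{i\in\mathcal I}z_ig_i$ with all $|z_i|\le D/|\mathcal I|\le\rho$.

By (1), moving $r$ along $e_j-z$ changes neither $f(\theta)$ nor $J(\theta)$. A step of size at most one makes $r_j=1$ and changes each other entry by at most $\rho$. ∎

## 4 RELIABLE LEARNING RULES

We now show that the gap between Theorem 1 and Proposition 2 is real. Our rules hold a candidate solution, called a *mode*, and run a linear system that is unstable if the candidate is poor.

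Let $\mathcal U\subset\mathbb Z^p$ be a finite, cyclically ordered set of modes. Each mode $u$ has a policy and a bounded random matrix $\widehat J_u$, computed from one draw under uniform sampling. Its mean $J_u$ depends on the task.

> **Algorithm 1: Ultrastable team learning**
>
> **Initialize** $(u,x)$ with $|x|<1$ and $\|u-[u]\|_\infty<1/2$ for a mode $[u]\in\mathcal U$.
>
> **For** $t=0,1,\dots$
> 1. Draw $\widehat J_{[u]}$ and an independent vector $\xi$ of uniform signs.
> 2. Set $u\leftarrow u+\mu_t([u]-u)$ and $x\leftarrow x+\mu_t(\widehat J_{[u]}x+\xi)$.
> 3. If $|x|\ge1$, set $u$ to the next mode and set $x=0$.
>
> The current policy is that of $[u]$.

The attractors of this rule are exactly the points $(u,0)$ with $u\in\mathcal U$ and $J_u$ Hurwitz.

**Lemma 2.** Suppose some $J_u$ is Hurwitz, and that $J_u$ has an eigenvalue of positive real part for every mode with regret at least $\epsilon$. Then, from any initialization, the policy of Algorithm 1 is almost surely eventually constant, with regret less than $\epsilon$.

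*Proof.* See Appendix A.3. ∎

The main step is to test $n$ inequalities through the stability of a system with about $\sqrt n$ variables.

**Lemma 3.** Fix $0<\eta\le1$. There is an affine map $y\mapsto J(y)$ from $\mathbb R^n$ to real square matrices of size $n^{1/2+o(1)}$, and a number $\kappa=\exp(O(\ln^2n))$, such that for all $y\in[0,2]^n$:

1. $\|J(y)\|\le\kappa$;
2. if $\max_i y_i\le1$, then $J(y)$ satisfies (2);
3. if $\max_i y_i\ge1+\eta$, then $J(y)$ has an eigenvalue of positive real part.

*Proof.* See Appendix A.4. ∎

In this system, each of about $\sqrt n$ oscillators sends a signal through a shared network. The signal returns amplified by a sum of high powers of about $\sqrt n$ of the $y_i$, so a single large entry destabilizes its oscillator. Distinct frequencies keep the oscillators from interfering. A symmetric Jacobian has real eigenvalues and cannot use this mechanism.

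**Theorem 2.** Fix $\epsilon\in(0,1)$ and $\gamma<1$. There is a rule with
$$d\le S(K+1)+n^{1/2+o(1)},\qquad\ln\kappa=O(\ln^2n)$$
that is $(\epsilon,\kappa)$-reliable on all tasks. From any initialization, its policy is almost surely eventually constant with regret less than $\epsilon$. There is also a gradient-type rule with these guarantees and with $d=O(n)$ and $\ln\kappa=O(\ln n)$.

Conversely, every $(\epsilon,\kappa)$-reliable rule has $d=\Omega(\sqrt n)$ and $d\ln\kappa=\Omega(SK)$.

*Proof.* Let $H=1/(1-\gamma)$ and $\delta=\epsilon/(4H)$. A mode is a policy $\pi$ together with a function $V$ from states to $\delta\mathbb Z\cap[0,H]$. It is encoded by $S(K+1)$ integers. Let $Q_V(s,\bar a)=\mathbb E[r+\gamma V(s')]$, with value zero at termination. Consider the $n+S$ residuals
$$e_{s,\bar a}=Q_V(s,\bar a)-V(s),\qquad e_s=V(s)-Q_V(s,\pi(s)).$$
They lie in $[-H,H]$. Each has a bounded unbiased estimate from one uniform draw: $n$ times its sampled value if its pair is drawn, and zero otherwise.

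If $\pi$ is optimal and $V$ is $V^\dagger$ rounded down, then all residuals are at most $\delta$. Conversely, suppose all residuals are below $2\delta$. Iterating the two Bellman inequalities gives $V^\dagger<V+2\delta H$ and $V^\pi>V-2\delta H$. The regret is then below $\epsilon$.

Apply Lemma 3 in dimension $n+S$ with
$$y_i=\frac{H+e_i}{H+\delta},\qquad\eta=\frac{\delta}{H+\delta}.$$
Since $J(y)$ is affine, inserting the estimated residuals gives a bounded unbiased $\widehat J_u$. The hypotheses of Lemma 2 hold. Within a mode, the Jacobian of Algorithm 1 is the constant matrix $(-I)\oplus J_u$. The rounded optimal mode is therefore a $\kappa$-conditioned attractor with $\ln\kappa=O(\ln^2n)$. For the gradient-type rule, use $J_u=\operatorname{diag}(e_i/\delta-3/2)$ instead.

The bound $d=\Omega(\sqrt n)$ is Proposition 2. For the last bound, each of the $N^S$ policies is the only one with regret below $\epsilon$ in some Bernoulli task. Two $\kappa$-conditioned attractors with different policies are more than $1/\kappa$ apart. Comparing volumes gives $(1+2\kappa^2)^d\ge N^S\ge2^{SK}$. ∎

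## 5 REPEATED SAMPLES

The operator behind LTQL applies optimism to exact expectations, while LTQL applies it to single samples. To interpolate between them, let a *$B$-sample rule* be a rule whose $z_t$ contains $B$ independent outcomes of the drawn pair. The update may combine them in any way. In a Bernoulli task, (1) becomes
$$f(\theta;r)=\sum_i\phi_i(\theta,r_i),\tag{5}$$
where each $\phi_i$ is a polynomial of degree at most $B$ in $r_i$. At smooth points, $J$ has the same form.

In this section we consider matrix games, that is, one-step tasks with $S=1$. Put
$$\chi=\chi(\epsilon)=\ln\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon},\qquad\text{so that}\qquad\cosh\chi=\frac{1+\epsilon}{1-\epsilon}.$$
We write $T_B$ for the Chebyshev polynomial, which satisfies $T_B(\cosh\chi)=\cosh(B\chi)$.

The first lemma expresses a jump from $1-\epsilon$ to $1$ as a sum of moves inside $[0,1-\epsilon]$. The second shows that changes to other joint actions can cancel these moves.

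**Lemma 4.** Let $\nu=\lceil Be^{B\chi}\rceil$. There are $u_1,\dots,u_B,v_1,\dots,v_B\in(0,1-\epsilon)$ such that every polynomial $\phi$ of degree at most $B$ satisfies
$$\phi(1)-\phi(1-\epsilon)=\nu\sum_{l=1}^B\big(\phi(v_l)-\phi(u_l)\big).$$

*Proof.* See Appendix A.5. ∎

Let $\mathcal G$ consist of these nodes and the point $1-\epsilon$.

**Lemma 5.** Let $\Phi(r)=\sum_{i=1}^N\phi_i(r_i)$, where the $\phi_i$ are $\mathbb R^D$-valued polynomials of degree at most $B$, and assume $\|\Phi\|_\infty\le\kappa$ on $[0,1]^N$. Let $\Omega\subseteq\mathcal G^N$ have density at least $e^{-m}$. Fix an index $i_0$ and $\tau>0$, and put
$$\ell=\Big\lceil2(2B+1)^2D\ln\Big(2+\frac{2\kappa(\nu B+1)}\tau\Big)\Big\rceil.$$
If $N\ge2+\ell(8m+4\nu B+5)$, then there are $r\in\Omega$ and $r'\in[0,1]^N$ with
$$r'_{i_0}=r_{i_0},\qquad\max_i r'_i=1,\qquad\|\Phi(r')-\Phi(r)\|_\infty\le\tau.$$

*Proof.* See Appendix A.6. ∎

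**Theorem 3.** Fix $\epsilon,\eta\in(0,1)$ and let $N$ be large.

(a) If $B\le(1-\eta)\ln N/\chi$, then every $(\epsilon,\kappa)$-reliable $B$-sample rule for Bernoulli matrix games has $d\ln\kappa\ge N^{\eta/3-o(1)}$.

(b) If $B\ge(1+\eta)\ln N/\chi$, then a gradient-type $B$-sample rule with $d=K+3$ and $\kappa=N^{O(1)}$ is $(\epsilon,\kappa)$-reliable on all matrix games. From any initialization, its policy is almost surely eventually constant with regret less than $\epsilon$.

*Proof.* (a) We may assume $d\le N$. Choose a $\kappa$-conditioned attractor $\theta^r$ for each $r\in\mathcal G^N$. By (4), these attractors lie within $\delta=1/(64\kappa^4)$ of each other on a set $\Omega$ of density at least $e^{-m}$, with $m=14d\ln\kappa$. They all select the same joint action $i_0$. Let $\theta_0$ be one of them, and put
$$\Phi(r)=(f(\theta_0;r),J(\theta_0;r)),\qquad D=d+d^2,\qquad\tau=\frac1{16d\kappa^3}.$$

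Suppose the condition on $N$ in Lemma 5 holds, and let $r,r'$ be the resulting games. Put $J_0=J(\theta^r;r)$. Comparing through $\theta_0$, both $|f(\theta^r;r')|$ and $\|J(\theta^r;r')-J_0\|$ are at most
$$2\kappa\delta+d\tau\le\frac1{8\kappa^3}.$$
On the ball of radius $R=1/(4\kappa^2)$ around $\theta^r$, it follows that $\|J(\cdot\,;r')-J_0\|\le1/(2\kappa)$.

By (2), $\|J_0^{-1}\|\le\kappa$. The map $\theta\mapsto\theta-J_0^{-1}f(\theta;r')$ is therefore $\frac12$-Lipschitz on this ball and moves its center by at most $R/2$. It has a fixed point, which is a zero of $f(\cdot\,;r')$. The Jacobian there is within $1/(2\kappa)$ of $J_0$, so it is Hurwitz by (2). We have found an attractor of $r'$ that earns at most $1-\epsilon$ while the optimum is 1. This contradicts reliability.

Hence $N<2+\ell(8m+4\nu B+5)$. Since $B=O(\ln N)$, we have $\ell=O(d^2\ln\kappa\ln^3N)$, and so
$$N=O\big((d\ln\kappa)^3e^{B\chi}\ln^5N\big).$$
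The bound $e^{B\chi}\le N^{1-\eta}$ proves (a).

(b) By ignoring samples we may take $B=\lceil(1+\eta)\ln N/\chi\rceil$. Choose a constant $\delta>0$, with $1/\delta$ an integer, such that $\epsilon'=\epsilon-2\delta$ is positive and $(1+\eta)\chi(\epsilon')>\chi(\epsilon)$. A mode is a joint action $\bar g$ and a level $v\in\{\delta,2\delta,\dots,1\}$. Define
$$e_1=\frac1N\sum_{\bar a}T_B\Big(\frac{2r_{\bar a}}v-1\Big),\qquad e_2=\frac{v-r_{\bar g}}\delta,\qquad J_u=\operatorname{diag}(e_1-2,e_2-2).$$
A product of $j$ independent rewards of $\bar a$ has mean $r_{\bar a}^j$, so $J_u$ has a bounded unbiased estimate.

If $\bar g$ is optimal and $v$ is the least level with $v\ge r_{\bar g}$, then $e_1,e_2\le1$ and $J_u\preceq-I$.

Conversely, suppose $e_1,e_2\le2$. If some $r_{\bar a}\ge v+\epsilon'$, then $v\le1-\epsilon'$, and so $2r_{\bar a}/v-1\ge\cosh\chi(\epsilon')$. Since $T_B\ge-1$ on $[-1,\infty)$, this would give
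$$e_1\ge\frac{e^{B\chi(\epsilon')}}{2N}-1>2$$
for large $N$. Therefore $\max_{\bar a}r_{\bar a}<v+\epsilon'\le r_{\bar g}+\epsilon$.

Lemma 2 now applies. Finally, $\|J_u\|\le e^{O(B)}=N^{O(1)}$ in every game, which gives the bound on $\kappa$. ∎

For comparison, the usual Hoeffding and union bounds call for averaging order $\ln N/\epsilon^2$ samples before comparing joint actions.

## 6 A MATRIX GAME

For LTQL itself, a suboptimal attractor already appears with three actions. Consider the symmetric Bernoulli game with means
$$r=\begin{pmatrix}1&0&0\\0&3/4&1/2\\0&1/2&0\end{pmatrix}.$$
Take tabular estimates and uniform exploration. LTQL updates its biased table $q$ when the teammate acts greedily. Otherwise it updates, with weight $\alpha>0$, only if the reward exceeds the estimate.

When both agents prefer action 2 and $0<q(i)<1$, the mean update is
$$\frac19\Big[r_{i2}-q(i)+\alpha(1-q(i))\sum_{j\ne2}r_{ij}\Big].$$
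It vanishes at
$$q=\Big(1-\frac1{1+\alpha},\ 1-\frac1{4+2\alpha},\ \frac12\Big).$$
The unbiased table, which uses only the first kind of update, rests at $(0,3/4,1/2)$. Both tables strictly prefer action 2, and the Jacobian is diagonal and negative. For every $\alpha>0$, this is an attractor with regret $1/4$.

## 7 CONCLUDING REMARKS

Factored optimal value functions always exist, but sampled equations that single them out must be large. Gradient-type rules need essentially the joint table, and general rules need its square root. Rules of factored size become possible in matrix games once each update uses a number of repeated outcomes linear in the number of agents.

These results have limits. The lower bounds are worst-case statements about smooth resting points, and they do not say how often a given initialization reaches a bad one. The upper bounds search through modes, so they settle the number of parameters without providing a fast algorithm. We also leave open the case of updates that combine outcomes of different joint actions nonlinearly.

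## References

- Ashby, W. R. (1952). *Design for a Brain*.
- Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.
- Borkar, V. S. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*.
- Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.
- Cassano, L. and Sayed, A. H. (2021). Logical Team Q-learning: An approach towards factored policies in cooperative MARL. *AISTATS*. arXiv:2006.03553.
- Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
- Jiang, J. and Lu, Z. (2023). Best possible Q-learning. arXiv:2302.01188.
- Klivans, A. and Servedio, R. (2008). Learning intersections of halfspaces with a margin. *JCSS*.
- Lauer, M. and Riedmiller, M. (2000). An algorithm for distributed reinforcement learning in cooperative multi-agent systems. *ICML*.
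- Levin, E., Kileel, J., and Boumal, N. (2022). The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
- Matignon, L., Laurent, G., and Le Fort-Piat, N. (2007). Hysteretic Q-learning. *IROS*.
- Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *JMLR*.
- Rashid, T. et al. (2018). QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. *ICML*.
- Ruzsa, I. Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely)*.
- Sunehag, P. et al. (2018). Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*.
- Tao, L. et al. (2026). Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297.
- Ye, J. et al. (2022). Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143.
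- Yongacoglu, B., Arslan, G., and Yüksel, S. (2019). Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. arXiv:1903.05812.

## Appendix

### A.1 Proof of Proposition 1

Let $P\succ0$ solve $PJ+J^\top P=-I$ at $\theta^*$, and put $W(\theta)=(\theta-\theta^*)^\top P(\theta-\theta^*)$. On a small ellipsoid $\{W\le c\}$ and for large $t$, no reset occurs and
$$\mathbb E[W(\theta_{t+1})\mid\mathcal F_t]\le W(\theta_t)-\tfrac12\mu_t|\theta_t-\theta^*|^2+C\mu_t^2.$$
Hence $W(\theta_t)+C\sum_{j\ge t}\mu_j^2$, stopped on leaving the ellipsoid, is a nonnegative supermartingale. The probability of leaving is at most
$$\frac1c\Big(W(\theta_{t_0})+C\sum_{j\ge t_0}\mu_j^2\Big).$$
On the event of never leaving, almost surely $W(\theta_t)$ converges and $\sum\mu_t|\theta_t-\theta^*|^2<\infty$. Since $\sum\mu_t=\infty$, the limit is zero. ∎

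### A.2 Proof of Lemma 1

Let $\beta$ be uniform on $\Omega$, and reveal its coordinates in order. Define
$$c^j=\mathbb E[\beta\mid\beta_{\le j}],\qquad p_j=\mathbb P(\beta_j=1\mid\beta_{<j}),\qquad w_j=p_j(1-p_j).$$
When $w_j>0$, let
$$v^j=\mathbb E[\beta\mid\beta_{<j},\beta_j=1]-\mathbb E[\beta\mid\beta_{<j},\beta_j=0].$$
Otherwise let $v^j=e_j$, the $j$th unit vector. In both cases $v^j_j=1$ and $c^j=c^{j-1}+(\beta_j-p_j)v^j$. We bound three sums.

*Entropy.* The relative entropy of $\beta$ with respect to the uniform law on the cube is at most $m$. The chain rule and Pinsker's inequality give
$$\sum_j\mathbb E\big[\tfrac14-w_j\big]=\sum_j\mathbb E\big(p_j-\tfrac12\big)^2\le\frac m2.\tag{6}$$

*Variance.* Martingale increments are orthogonal, so
$$\sum_j\mathbb E\,w_j|v^j|^2=\mathbb E|\beta-c^0|^2\le\frac n4.$$
Using $|v^j|^2=1+|v^j-e_j|^2$ and (6), we obtain
$$\sum_j\mathbb E\,w_j|v^j-e_j|^2\le\frac m2.\tag{7}$$

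*Determinant.* Each $c^j$ lies in the convex hull of $\Omega$. Let $M'$ be the linear part of $M$, and put
$$Z_j=M(c^{j-1})^{-1/2}M'(v^j)M(c^{j-1})^{-1/2}.$$
When $w_j>0$, the conditional expected decrease of $\ln\det M$ at step $j$ is the sum, over the eigenvalues $z$ of $Z_j$, of
$$-p_j\ln(1+(1-p_j)z)-(1-p_j)\ln(1-p_jz).$$
This is the relative entropy between Bernoulli laws with means $p_j$ and $p_j+w_jz$. By Pinsker's inequality it is at least $2w_j^2z^2$. When $w_j=0$, nothing changes. Summing over $j$ gives
$$\sum_j\mathbb E\,2w_j^2\|Z_j\|^2\le\Lambda.\tag{8}$$

All terms in (6)–(8) are nonnegative. Some $j\in\mathcal I$ and some history therefore satisfy
$$\big(\tfrac14-w_j\big)+w_j|v^j-e_j|^2+2w_j^2\|Z_j\|^2\le\frac{2(m+\Lambda)}n\le\frac1{32L^2}.$$
It follows that $w_j\ge1/8$, $|v^j-e_j|\le1/(2L)$ and $\|Z_j\|\le1/L$. Take $c=c^{j-1}$ and $v=v^j$. The matrix $M(c+\lambda v)$ is congruent to $I+\lambda Z_j$, which is positive semidefinite for $|\lambda|\le L$. ∎

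### A.3 Proof of Lemma 2

If there were infinitely many switches, a Hurwitz mode would be entered infinitely often, each time exactly at its attractor. By the proof of Proposition 1, every sufficiently late entry is final with conditional probability at least $1/2$. So there are almost surely finitely many switches.

It remains to show that the final mode has no eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. Suppose such a mode is active at time $t_0$. Let $w$ be a unit left eigenvector for $\lambda$, and put $a_t=w^*x_t$. Until the mode is left,
$$a_{t+1}=(1+\mu_t\lambda)a_t+\mu_t\zeta_t,\qquad\zeta_t=w^*\big((\widehat J_u-J_u)x_t+\xi_t\big).$$
After it is left, define $\zeta_t=w^*\xi_t$. The $\zeta_t$ are bounded martingale differences with $\mathbb E[|\zeta_t|^2\mid\mathcal F_t]\ge1$.

Put $\Pi_t=\prod_{j=t_0}^{t-1}(1+\mu_j\lambda)$, so that $|\Pi_t|\to\infty$. If the mode is never left, then $a_t/\Pi_t\to0$. This means that
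$$Y=a_{t_0}+\sum_{j\ge t_0}\frac{\mu_j\zeta_j}{\Pi_{j+1}}$$
equals zero.

Let $Y_t=\mathbb E[Y\mid\mathcal F_t]$ and $\sigma_t^2=\sum_{j\ge t}\mu_j^2/|\Pi_{j+1}|^2>0$. Orthogonality and Burkholder's inequality give
$$\mathbb E[|Y|^2\mid\mathcal F_t]\ge|Y_t|^2+\sigma_t^2,\qquad\mathbb E[|Y|^4\mid\mathcal F_t]\le C(|Y_t|^2+\sigma_t^2)^2,$$
with $C$ independent of $t$. By Cauchy–Schwarz, $\mathbb P(Y\ne0\mid\mathcal F_t)\ge1/C$ for every $t$. Lévy's zero-one law yields $Y\ne0$ almost surely. A union over the countably many $t_0$ completes the proof. ∎

### A.4 Proof of Lemma 3

*The network.* Put
$$\ell=\Big\lceil\frac{\ln(4n)}{\ln(1+\eta)}\Big\rceil,\qquad h=\lceil\sqrt{\ln n}\rceil+1,\qquad Q=\lceil(hn)^{1/(2h-2)}\rceil.$$
Let $X=\{1,\dots,Q\}^h$, so $|X|=n^{1/2+o(1)}$. Squared norms in $X$ take at most $hQ^2$ values. Some sphere centered at the origin therefore contains a set $\mathcal D\subseteq X$ with $|X||\mathcal D|\ge Q^{2h-2}/h\ge n$. Index the entries of $y$ by distinct pairs $(x,a)\in X\times\mathcal D$, and give the unused pairs the value zero.

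The network has layers $1,\dots,\ell+1$, each a copy of $\{1,\dots,(\ell+2)Q\}^h$. Since $\ell=O(\ln n)$, it has $n^{1/2+o(1)}$ vertices. For each $(x,a)$ and each $i\le\ell$, draw an edge of weight $y_{x,a}$ from $x+ia$ in layer $i$ to $x+(i+1)a$ in layer $i+1$. An edge determines its pair $(x,a)$.

Let $W$ be the weighted adjacency matrix, acting from each layer to the next. Let column $x$ of $U$ be the indicator of $x+\mathcal D$ in the first layer. Let row $x$ of $C$ be the indicator of $\{x+(\ell+1)a:a\in\mathcal D\}$ in the last layer. Then $W^{\ell+1}=0$, and $CW^jU=0$ for $j\ne\ell$. Put $G=CW^\ell U/(2n)$.

A path contributing to $G_{xx}$ starts at $x+a_0$, takes steps $a_1,\dots,a_\ell$, and ends at $x+(\ell+1)a$, with all these vectors in $\mathcal D$. Thus $a$ is the average of $a_0,\dots,a_\ell$. They lie on one sphere, so they are all equal. Consequently,
$$G_{xx}=\frac1{2n}\sum_{a\in\mathcal D}y_{x,a}^\ell.$$
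If $\max_i y_i\le1$, every $G_{xx}$ lies in $[0,1/2]$. If $\max_i y_i\ge1+\eta$, some $G_{xx}\ge2$.

*The dynamics.* Let $d_0$ be $|X|$ plus the number of vertices. Each of $W,U,C$ has norm at most $2d_0$, so $g=(2d_0)^{\ell+2}$ bounds $\|G\|$. Put
$$\Delta=100g^2,\qquad T=10g(\ell+1)(2\Delta d_0+g+2).$$
Assign to the points $x\in X$ distinct multiples $\omega_x$ of $2\Delta$ in $[0,2\Delta d_0]$. Consider the complex linear system
$$\dot w=T(-w+Ww+Uz),\qquad\dot z=\operatorname{diag}(\mathrm i\omega_x-1)z+\frac{Cw}{2n}.$$
Its matrix $J_c$ is affine in $y$ and has norm $g^{O(1)}=\exp(O(\ln^2n))$. We take $J(y)$ to be its real form. This has size $2d_0$ and is unitarily equivalent to $J_c\oplus\overline{J_c}$, so it suffices to study $J_c$.

*Reduction to one oscillator.* Let $\operatorname{Re}\lambda\ge0$. The $w$-block of $\lambda I-J_c$ has inverse
$$T^{-1}\sum_{j=0}^{\ell}(1+\lambda/T)^{-j-1}W^j,$$
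of norm at most one. Eliminating this block leaves
$$E(\lambda)=\operatorname{diag}(\lambda+1-\mathrm i\omega_x)-\varphi(\lambda)G,\qquad\varphi(\lambda)=(1+\lambda/T)^{-\ell-1}.$$
On the closed right half-plane, $|\varphi|\le1$ and $|\varphi-1|\le(\ell+1)|\lambda|/T$.

Let $\omega_x$ be a frequency closest to $\operatorname{Im}\lambda$. Every other frequency is at distance at least $\Delta$. Deleting row and column $x$ from $E(\lambda)$ thus leaves a matrix whose inverse has norm at most $1/(\Delta-g)\le2/\Delta$. Its Schur complement is
$$\sigma(\lambda)=\lambda+1-\mathrm i\omega_x-\varphi(\lambda)G_{xx}-e(\lambda),\qquad|e(\lambda)|\le\frac{2g^2}\Delta=\frac1{50}.$$

*The stable case.* If all $G_{xx}\le1/2$, then $|\sigma(\lambda)|\ge1-\frac12-\frac1{50}$. Block inversion gives $\|E(\lambda)^{-1}\|=O(1)$, and then $\|(\lambda I-J_c)^{-1}\|\le g^{O(1)}$. These bounds are uniform over $\operatorname{Re}\lambda\ge0$, which proves claim 2.

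*The unstable case.* If $G_{xx}\ge2$, put $\lambda_0=\mathrm i\omega_x+G_{xx}-1$. The disc $|\lambda-\lambda_0|\le1/2$ lies in the open right half-plane, and $\omega_x$ is the closest frequency throughout it. On this disc $|\varphi-1|\le1/(10g)$, so
$$|\sigma(\lambda)-(\lambda-\lambda_0)|\le\frac1{10}+\frac1{50}<\frac12.$$
By Rouché's theorem, $\sigma$ has a zero in the disc. That zero is an eigenvalue of $J_c$, which proves claim 3. ∎

### A.5 Proof of Lemma 4

Map $[0,1-\epsilon]$ increasingly and affinely onto $[-1,1]$. The point 1 is sent to $\xi=\cosh\chi$. Since $\nu\ge2$, Cauchy's formula around the cut $[1,\xi]$ gives
$$h(z):=\Big(\frac{z-\xi}{z-1}\Big)^{1/\nu}=1-\int_1^\xi\frac{\sigma(dt)}{z-t},\qquad\sigma(dt)=\frac{\sin(\pi/\nu)}\pi\Big(\frac{\xi-t}{t-1}\Big)^{1/\nu}dt.$$
The coefficient of $1/z$ shows that the positive measure $\sigma$ has mass $(\xi-1)/\nu$. Define
$$P(z)=T_B(z)-\int_1^\xi\frac{T_B(z)-T_B(t)}{z-t}\,\sigma(dt).$$
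This polynomial has the same degree and leading coefficient as $T_B$.

On $[-1,\xi]$ we have $|T_B'|\le T_B'(\xi)=B\sinh(B\chi)/\sinh\chi$. Since $\xi-1\le\sinh\chi$, it follows that on $[-1,1]$,
$$|P-T_B|\le\frac{Be^{B\chi}}{2\nu}\le\frac12.$$
Thus $P$ alternates in sign at the $B+1$ extremal points of $T_B$. It has $B$ roots $v_l$ in $(-1,1)$. Let $u_l$ be the roots of $T_B$.

At infinity, $P=T_Bh+O(1/z)$. Therefore
$$\nu\ln\frac{P(z)}{T_B(z)}=\ln\frac{z-\xi}{z-1}+O(z^{-B-1}).$$
Comparing coefficients of $z^{-j}$ gives $\nu\sum_l(v_l^j-u_l^j)=\xi^j-1$ for $1\le j\le B$. The lemma follows by linearity and by undoing the affine map. ∎

### A.6 Proof of Lemma 5

Let $g=|\mathcal G|$, so that $2\le g\le2B+1$. Put $\sigma=\tau/(\nu B+1)$, and let $r$ be uniform on $\mathcal G^N$. For a set $U$ of indices, write $\Phi_U(r_U)=\sum_{i\in U}\phi_i(r_i)$.

Say that $r_U$ *absorbs* an index $j\notin U$ if, for all $x,x'\in\mathcal G$, there is $r'_U\in\mathcal G^U$ with
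$$\|\Phi_U(r'_U)-\Phi_U(r_U)+\phi_j(x')-\phi_j(x)\|_\infty\le\sigma.$$

*A typical block absorbs a typical index.* Let $W$ be any set of $\ell+1$ indices. Partition $\mathbb R^D$ into cubes of side $\sigma$, and let $Y$ be the cube containing $\Phi_W(r_W)$. Each coordinate of $\Phi_W$ varies by at most $2\kappa$, so $Y$ takes at most $(2+2\kappa/\sigma)^D$ values. The $r_j$ are independent, so their mutual informations with $Y$ satisfy
$$\sum_{j\in W}I(r_j;Y)\le D\ln(2+2\kappa/\sigma)\le\frac\ell{2g^2}.$$

Call a value of $Y$ *deficient for $j$* if the conditional law of $r_j$ omits an element of $\mathcal G$. Such a law has entropy at most $\ln(g-1)\le\ln g-1/g$. Thus $Y$ is deficient for $j$ with probability at most $gI(r_j;Y)$.

If $r_{W\setminus j}$ fails to absorb $j$ for the pair $x,x'$, then setting $r_j=x$ makes $Y$ deficient. Failure therefore has probability at most $g^2I(r_j;Y)$. Averaged over $j\in W$, this is at most $1/2$.

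*Many blocks absorb the same index.* Put $n_b=\lfloor(N-2)/\ell\rfloor$, so that $n_b>8m+4(\nu B+1)$. Among the indices other than $i_0$, choose uniformly an index $j$ and $n_b$ disjoint blocks of size $\ell$ that avoid $j$. The expected number of blocks absorbing $j$ is at least $n_b/2$. Fix $j$ and the blocks so that this remains true in expectation over $r$.

The absorption events are independent. By Hoeffding's inequality, fewer than $n_b/4$ of them occur with probability at most $e^{-n_b/8}<e^{-m}$. Some $r\in\Omega$ therefore has at least $\nu B+1$ absorbing blocks.

*Canceling the jump.* Set $r'_j=1$. By Lemma 4,
$$\phi_j(1)-\phi_j(r_j)=\big(\phi_j(1-\epsilon)-\phi_j(r_j)\big)+\nu\sum_{l=1}^B\big(\phi_j(v_l)-\phi_j(u_l)\big).$$
This is a sum of $\nu B+1$ differences of the form $\phi_j(x')-\phi_j(x)$ with $x,x'\in\mathcal G$. Cancel each one, up to error $\sigma$, by modifying a separate absorbing block. Leave all other entries unchanged, including $i_0$. The resulting $r'$ satisfies $\|\Phi(r')-\Phi(r)\|_\infty\le\tau$. ∎
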